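# Trading Interaction Order for Latent Dimension in Janossy Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janossy pooling models a function of $n$ unordered elements of $[0,1]^d$ by summing an encoder over all $k$-tuples of elements and decoding the sum. The smallest latent dimension that allows universal approximation is of order $nd$ for $k=1$ and equals $1$ for $k=n$. Its behavior between these extremes is an open problem of Wagstaff et al. The best known lower bound is trivial once $k\ge\log_2(nd)$, and no upper bound below $nd$ is known for any $k<n$. We prove that, for all $d$, $n$ and $k\le n$, the smallest latent dimension lies between $n/(2k)$ and $70d(n/k)^2$. For fixed $d$, it is therefore polynomially equivalent to $n/k$, and it stays bounded if and only if $k=\Omega(n)$. The lower bound counts interactions among repeated elements. The upper bound uses encoders that depend on the target, and it improves to $70nd/k$ on compact families of inputs with distinct elements. The exact power of $n/k$ remains open.

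## 1 Introduction

Many learning tasks take an unordered collection as input, such as a point cloud, a molecule, or the objects in a scene. Networks for these tasks usually pool the collection into one latent vector. Everything that the output depends on must pass through this vector, so its dimension limits what the network can express.

Janossy pooling [4] is a general form of this design. Let $K=[0,1]^d$. On an input $X=(x_1,\dots,x_n)\in K^n$, a $k$-ary model computes

$$
\rho\Big(\sum_{1\le i_1,\dots,i_k\le n}\phi(x_{i_1},\dots,x_{i_k})\Big), \tag{1}
$$

with a continuous encoder $\phi:K^k\to\mathbb R^M$ and a continuous decoder $\rho:\mathbb R^M\to\mathbb R$. We call $k$ the *interaction order* and $M$ the *latent dimension*. Let $M(d,n,k)$ be the least $M$ for which these models uniformly approximate every continuous symmetric (permutation-invariant) function on $K^n$.

The two ends of the range of $k$ are understood, but *it is not known how much latent dimension can be saved by raising the interaction order*. Wagstaff et al. [5] raised this problem, and Syed, Nambiar and Siegel [7] obtained the first lower bound for $k>1$ (see Table 1). For example, when $d=1$ and $\log_2 n\le k<n$, the existing bounds only place $M(1,n,k)$ between $1$ and $n$.

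| Work | Range | Lower bound | Upper bound |
|---|---|---|---|
| [4] | $k=n$ | $1$ | $1$ |
| [5] | $d=1$ | $n$, for $k=1$ | $n$ |
| [6] | all $d,k$ | none | $2nd+1$ |
| [7] | fixed $k$ | $\Omega_k\big((d(n-k))^{1/k}\big)$ | none |
| This paper | all $d,k$ | $n/(2k)$ | $70d(n/k)^2$ |

*Table 1. Bounds on the latent dimension $M(d,n,k)$.*

We prove that for all $d\ge1$ and $1\le k\le n$,

$$
\frac{n}{2k}\ \le\ M(d,n,k)\ \le\ 70\,d\,\Big(\frac nk\Big)^2. \tag{2}
$$

A small example explains the lower bound. Let $k=2$, and let the input consist of a part $V$, together with $u$ copies of one token and $r-u$ copies of another. The interactions that involve $V$ add up to an affine function of $u$. Hence, if two parts $V$ and $V'$ have equal latent vectors for two values of $u$, they have equal latent vectors for all $r+1$ values. The target, however, may read a different coordinate of $V$ for each value of $u$.

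**Encoding without identifying the input.** An encoder that does not depend on the target needs latent dimension at least $nd$ [7]. Our encoder rounds the input to a grid and reports the result as one real number. Continuous rounding must be undecided on some inputs. We arrange that, on these inputs, a small group of elements narrows the whole input down to a few candidates. An interaction of bounded order can then supply the target value directly.

The paper establishes the following results.

- We prove $M(d,n,k)\ge n/(2k)$ at every interaction order, and $M(d,n,k)\ge nd/(2k^2)$ when $d\le n/4$.
- We construct the first universal models with $k<n$ whose latent dimension is below $nd$.
- For fixed $d$, we characterize the interaction orders for which a bounded latent dimension suffices, and those for which $n^{o(1)}$ suffices.

The two sides of Eq. (2) differ by a square. We do not determine the exact order of $M(d,n,k)$ for intermediate $k$.

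## 2 Related work

### 2.1 Existing pooling architectures

**Unary pooling.** Deep Sets [1] encodes each element separately and sums the results. It is the case $k=1$ of Eq. (1).

**Pairwise pooling.** Relation networks [2] sum an encoder over pairs, which is the case $k=2$. Self-attention on sets [3] is also built from pairs. Its softmax normalization is not of the form (1), and our bounds are not claimed for it.

**Higher-order pooling.** Murphy et al. [4] introduced pooling over $k$-tuples. Some authors sum over tuples of distinct indices only. Proposition 1 shows that both conventions give the same models.

### 2.2 Bounding the latent dimension

Wagstaff et al. [5] proved $M(1,n,1)=n$ with the Borsuk–Ulam theorem. Dym and Gortler [6] gave injective sum encoders of dimension $2nd+1$, and this upper bound carries over to every $k$.

The closest work is [7]. It separates two compact sets by using some elements as labels for regions of a sphere, and then applies the Borsuk–Ulam theorem to force a collision. Our lower bound follows this plan. The difference is that [7] confines the elements to disjoint cubes, whereas our labels are multiplicities of repeated elements. The reduction to polynomials in these multiplicities is analogous to the symmetrization of Minsky and Papert [8].

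Our upper bound borrows three classical devices. Grids with disjoint gaps go back to Kolmogorov [9] and Ostrand [10]. Rapidly decreasing weights that select the first nonzero term are familiar from polynomial representations of decision lists [11]. Splitting a polynomial into blocks of consecutive powers is due to Paterson and Stockmeyer [12].

| Notation | Meaning |
|---|---|
| $\mathcal J_k$ | pooled features of order at most $k$ |
| $\psi[Y]$ | $\sum_i\psi(y_i)$, for $\psi\in C(K)$ and a tuple $Y$ |
| $u$ | vector of multiplicities of specified points |
| $V+u$ | the tuple $V$ followed by those points, repeated according to $u$ |
| $\mu$ | upper bound on multiplicities |
| $\lVert\cdot\rVert$ | maximum norm |
| $\{t\}$ | fractional part of $t$ |

*Table 2. Main symbols.*

## 3 Bounding the latent dimension from below

### 3.1 Describing pooled features by their interaction order

**Preliminaries: pooled features.** Let $\mathcal J_k$ be the set of functions $X\mapsto\sum_{i_1,\dots,i_k}\phi(x_{i_1},\dots,x_{i_k})$ on $K^n$, with $\phi:K^k\to\mathbb R$ continuous. Let $\mathcal J_0$ be the constants. A model (1) is a continuous function of $M$ members of $\mathcal J_k$.

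**Proposition 1.** *(Proof in Appendix A)*

1. *Each $\mathcal J_k$ is a vector space, $\mathcal J_k\subseteq\mathcal J_{k+1}$, and $\mathcal J_k\cdot\mathcal J_l\subseteq\mathcal J_{k+l}$.*
2. *If $\Phi\in\mathcal J_k$ and a continuous map $\pi:K\to K$ is applied to every element, then $X\mapsto\Phi(\pi(X))$ is in $\mathcal J_k$.*
3. *For $k\le n$, summing over tuples of distinct indices gives the same space $\mathcal J_k$.*

In particular, a polynomial of degree $k$ in features of the form $\psi[X]$ is a single feature of order $k$.

### 3.2 Counting interactions among repeated elements

Fix distinct tokens $e_0,\dots,e_q\in K$. We consider inputs $V+u$, where $V\in K^p$, the token $e_j$ is repeated $u_j$ times, and $u_0+\dots+u_q=n-p$.

**Proposition 2.** *(Proof in Appendix A) For every $\Phi\in\mathcal J_k$, there are a function $B$ and continuous functions $c_\alpha$ such that*

$$
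\Phi(V+u)=B(u)+\sum_{\alpha_1+\dots+\alpha_q\le k-1}c_\alpha(V)\,u_1^{\alpha_1}\cdots u_q^{\alpha_q}. \tag{3}
$$

Proposition 2 shows that one latent coordinate retains only $\binom{k-1+q}{q}$ numbers about $V$, however many vectors $u$ there are.

**Theorem 1.** *(Proof in Appendix A) For all $1\le k\le n$, $1\le p\le n$ and $q\ge1$,*

$$
M(d,n,k)\ \ge\ \frac{\min\Big\{pd,\ \binom{n-p+q}{q}\Big\}}{\binom{k-1+q}{q}}. \tag{4}
$$

*Moreover, there is a continuous symmetric $F:K^n\to[-1,1]$ on which every $k$-ary model of latent dimension below this bound has uniform error at least $1$.*

Thus, below the bound, no model approximates $F$ better than the constant $0$ does.

**Corollary 1.** *(Proof in Appendix A) For all $1\le k\le n$,*

$$
M(d,n,k)\ \ge\ \max\Big\{\frac n{2k},\ \frac{\min\{4nd,\,n^2\}}{8k^2}\Big\}.
$$

*For fixed $d$, also $M(d,n,2)\ge(1-o(1))\,nd/3$ as $n\to\infty$.*

Together with [6], Corollary 1 gives $M(d,n,k)=\Theta(nd)$ for every fixed $k$ when $d\le n$.

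## 4 Constructing encoders of small latent dimension

We now approximate a given continuous symmetric target $F:K^n\to\mathbb R$. An input has *multiplicity at most $\mu$* if no point occurs in it more than $\mu$ times. The choice $\mu=n$ imposes no restriction.

The construction has three parameters: integers $L\ge1$ and $0\le m\le n$, and a number $0<\delta\le1/(4n)$. They are chosen in the proof of Theorem 2.

### 4.1 Moving most coordinates onto a grid

Enumerate the grid $G=\{0,1/L,\dots,1\}^d$ as $c_1,\dots,c_T$. Call one of the $nd$ scalar coordinates of an input *free* if it is not a multiple of $1/L$. Let $\Sigma_m\subseteq K^n$ be the closed set of inputs with at most $m$ free coordinates.

**Lemma 1.** *(Proof in Appendix B) Let $A=\lfloor nd/(m+1)\rfloor+1$. For $a=1,\dots,A$, there are continuous maps $\pi_a:K\to K$ and nonnegative features $\ell_a\in\mathcal J_1$ such that*

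$$
\|\pi_a(x)-x\|\le\frac1L,\qquad \sum_a\ell_a(X)\le nd,\qquad \ell_a(X)<m+1\ \Longrightarrow\ \pi_a(X)\in\Sigma_m .
$$

Since $nd/A<m+1$, some $\pi_a$ moves any given input into $\Sigma_m$. The decoder can find such an index from the features $\ell_a$.

### 4.2 Rounding with a threshold that depends on the input

**Codes for grid inputs.** Choose a continuous $\kappa:K\to\mathbb R$ with $\kappa(c_j)=(n+1)^j$. For $Y\in G^n$, the digits of $\kappa[Y]$ in base $n+1$ are the multiplicities in $Y$. Hence there is a bounded Lipschitz function $g:\mathbb R\to\mathbb R$ with

$$
g(\kappa[Y])=F(Y)\qquad\text{for all }Y\in G^n. \tag{5}
$$

**Rounding.** Choose a continuous $\eta:K\to[0,\delta]$ with $\eta(c_j)=\delta^j$. Put

$$
\tau(X)=\tfrac14+\eta[X]\in[\tfrac14,\tfrac12],\qquad \gamma=\delta^T/2 .
$$

Let $R(X)$ be obtained by replacing each scalar coordinate $t$ of $X$ with

$$
\frac1L\Big(\lfloor Lt\rfloor+\operatorname{clip}\frac{\{Lt\}-\tau(X)}{\gamma}\Big),\qquad \operatorname{clip}y=\min\{1,\max\{0,y\}\}. \tag{6}
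$$

A coordinate is rounded down or up unless its fractional position lies just above the threshold.

**Corrections.** Define $\sigma=(\sigma_1,\sigma_2):K^n\to\mathbb R^2$ by

$$
\sigma_1(X)=\kappa[R(X)]-\kappa[X],\qquad \sigma_2(X)=F(R(X))-g(\kappa[R(X)]).
$$

The first component corrects the code, and the second repairs the output when rounding is undecided. On every input,

$$
F(R(X))=g\big(\kappa[X]+\sigma_1(X)\big)+\sigma_2(X). \tag{7}
$$

It therefore suffices to convey $\sigma$ to the decoder.

Up to a permutation, an input of multiplicity at most $\mu$ has the form $\theta+u$. Here $\theta\in(K\setminus G)^r$ lists its off-grid elements, and the multiplicities of the grid points form a vector in

$$
U_r=\Big\{u\in\{0,\dots,\mu\}^T:\ \sum\nolimits_j u_j=n-r\Big\}.
$$

We order $U_r$ lexicographically and write $\eta[u]=\sum_j u_j\delta^j$.

Call $s:U_r\to\mathbb R^2$ an ***$m$-step function*** if there is a set $Z\subseteq U_r$ of at most $m$ *pivots* such that, for $u\notin Z$, the value $s(u)$ depends only on $\{z\in Z:z<u\}$. The values at the pivots are arbitrary.

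**Lemma 2.** *(Proof in Appendix B) We have $\|R(X)-X\|\le1/L$. The map $\sigma$ is continuous and symmetric, and $\|\sigma\|\le H$ for a constant $H$ independent of $\delta$. If $\theta\in(K\setminus G)^r$ has at most $m$ free coordinates, then $u\mapsto\sigma(\theta+u)$ is an $m$-step function on $U_r$.*

Lemma 2 shows that $\sigma$ depends on the grid elements in a simple way, although $F$ may depend on them arbitrarily.

### 4.3 Rewriting the corrections as ratios of pooled features

**Lemma 3.** *(Proof in Appendix B) There is a constant $C$, depending only on $n$ and $\mu$, with the following property. Let $\zeta>CH\delta$, and let $s$ be an $m$-step function on $U_r$ with $\|s\|\le H$. Then there are a real polynomial $Q$ and $\mathbb R^2$-valued polynomials $P_0,\dots,P_\mu$ in $u$, all of degree at most $2m$, such that*

$$
\Big\|\sum_{e=0}^{\mu}\eta[u]^eP_e(u)-s(u)Q(u)\Big\|<\zeta\,Q(u)\qquad\text{for all }u\in U_r. \tag{8}
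$$

The degrees in Lemma 3 depend on neither the grid nor the accuracy. The next lemma joins the representations for different $\theta$, at a cost of $m$ in the interaction order.

**Lemma 4.** *(Proof in Appendix B) Let $\zeta>CH\delta$, and let $\Sigma\subseteq\Sigma_m$ be a compact set of inputs of multiplicity at most $\mu$. Then there are $Q\in\mathcal J_{3m}$ and $P_0,\dots,P_\mu\in\mathcal J_{3m}\times\mathcal J_{3m}$ such that*

$$
\Big\|\sum_{e=0}^{\mu}\eta[X]^eP_e(X)-\sigma(X)Q(X)\Big\|<\zeta\,Q(X)\qquad\text{for all }X\in\Sigma. \tag{9}
$$

### 4.4 Assembling the latent vector

The only interactions of high order in Eq. (9) are powers of the single feature $\eta[X]$. The decoder can form these powers itself. One latent coordinate per component then carries a whole block of consecutive terms.

**Theorem 2.** *(Proof in Appendix B) Let $1\le k,\mu\le n$, and let $\mathcal C\subseteq K^n$ be a compact set of inputs of multiplicity at most $\mu$. Every continuous symmetric $F:K^n\to\mathbb R$ can be uniformly approximated on $\mathcal C$ by $k$-ary models of latent dimension at most*

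$$
\Big(\frac{6nd}{k}+1\Big)\Big(\frac{4\mu}{k}+6\Big). \tag{10}
$$

*This is at most $70nd/k$ when $\mu\le k$. The case $\mu=n$, $\mathcal C=K^n$ gives $M(d,n,k)\le70d(n/k)^2$.*

Theorem 2 goes below $nd$ on all of $K^n$ when $k>\sqrt{70n}$. On compact families with distinct elements, it does so for every $k>70$.

### 4.5 Comparing the two bounds

Corollary 1 and Theorem 2 give Eq. (2), from which the following statement is immediate.

**Corollary 2.** *Fix $d$, and let $1\le k(n)\le n$.*

1. *$M(d,n,k(n))$ is bounded if and only if $k(n)=\Omega(n)$.*
2. *$M(d,n,k(n))=n^{o(1)}$ if and only if $k(n)=n^{1-o(1)}$.*
3. *The least interaction order that is universal at latent dimension $M$ lies between $n/(2M)$ and $\lceil n\sqrt{70d/M}\,\rceil$.*

For a fixed latent dimension, the necessary interaction order is thus linear in $n$. The bound of [7] could not exclude order $\log_2(nd)$.

These results concern latent dimension only. Our encoders use widely separated scales, and we make no claim about their size or conditioning when they are implemented as networks.

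## 5 Conclusion

We have shown that, for fixed $d$, the latent dimension of universal $k$-ary Janossy pooling is polynomially equivalent to $n/k$. Repeated elements force at least $n/(2k)$ dimensions, and target-dependent encoders need at most $70d(n/k)^2$. This settles when higher-order interactions permit a bounded latent dimension. The exact power of $n/k$ and the dependence on $d$ for growing $k$ remain open.

## Appendix A

### Proof of Proposition 1

Linearity is clear. Adding an unused argument to $\phi$ and dividing by $n$ gives $\mathcal J_k\subseteq\mathcal J_{k+1}$. The product of a sum over $k$ indices and a sum over $l$ indices is a sum over $k+l$ indices. This proves part 1. For part 2, compose each argument of $\phi$ with $\pi$.

For part 3, the indicator that $i_1,\dots,i_k$ are distinct is $\prod_{s<t}(1-\mathbf 1[i_s=i_t])$. Each term in the expansion of this product identifies some indices. So a sum over distinct indices is a linear combination of unrestricted sums over at most $k$ indices, and it lies in $\mathcal J_k$.

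Conversely, group the tuples in an unrestricted sum by their pattern of equal indices. Each group is a sum over $r\le k$ distinct indices. Add $k-r$ unused distinct indices and divide by $(n-r)!/(n-k)!$ to obtain a sum over $k$ distinct indices. ∎

### Proof of Proposition 2

Group the tuples in the sum defining $\Phi(V+u)$ by the set $S\subseteq\{1,\dots,k\}$ of argument positions that are filled from $V$. A position outside $S$ can be filled with the token $e_j$ in $u_j$ ways. Hence the group $S$ contributes a polynomial in $u$ of degree at most $k-|S|$, whose coefficients are continuous in $V$.

The group $S=\emptyset$ does not depend on $V$, and we call its contribution $B(u)$. All other groups have degree at most $k-1$. Substituting $u_0=n-p-u_1-\dots-u_q$ gives Eq. (3). ∎

### Proof of Theorem 1

We use the Borsuk–Ulam theorem [13]: a continuous map from the Euclidean unit sphere $S^{t-1}\subset\mathbb R^t$ to $\mathbb R^N$, with $N\le t-1$, takes equal values at some pair of antipodal points.

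Let $t=\min\{pd,\binom{n-p+q}{q}\}$.

**First step: the target.** Choose $p$ pairwise disjoint closed cubes in $K$ that avoid the tokens. Let $V_0\in K^p$ list their centers. Regard $\mathbb R^t$ as a coordinate subspace of $\mathbb R^{pd}$. For a small $h>0$, put $V(v)=V_0+hv$ for $v\in S^{t-1}$, so that each element stays in its cube.

There are $\binom{n-p+q}{q}\ge t$ multiplicity vectors of the tokens. Choose distinct ones $u^{(1)},\dots,u^{(t)}$. Let $E^\pm$ consist of all permutations of the inputs

$$
V(v)+u^{(j)}\qquad\text{with } v\in S^{t-1},\ 1\le j\le t,\ \pm v_j\ge t^{-1/2}.
$$

The multiset underlying such an input determines both $v$ and $j$. So $E^+$ and $E^-$ are disjoint. They are also nonempty, compact and permutation-invariant. Therefore

$$
F(X)=\frac{\operatorname{dist}(X,E^-)-\operatorname{dist}(X,E^+)}{\operatorname{dist}(X,E^-)+\operatorname{dist}(X,E^+)}
$$

is continuous and symmetric, takes values in $[-1,1]$, and equals $\pm1$ on $E^\pm$.

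**Second step: a collision.** Let $\Phi=(\Phi_1,\dots,\Phi_M)$ have components in $\mathcal J_k$, and suppose that $N=M\binom{k-1+q}{q}<t$. Collect the coefficients $c_\alpha(V(v))$ of Eq. (3) for all components. They form a continuous map $S^{t-1}\to\mathbb R^N$, so they agree at some pair $v,-v$. By Eq. (3),

$$
\Phi(V(v)+u)=\Phi(V(-v)+u)\qquad\text{for every }u .
$$

Some index $j$ satisfies $|v_j|\ge t^{-1/2}$. For $u=u^{(j)}$, one of these two inputs is in $E^+$ and the other is in $E^-$. Every decoder gives them the same output, and so it errs by at least $1$ on one of them. ∎

### Proof of Corollary 1

Take $p=\lceil n/2\rceil$, so that $pd\ge nd/2$ and $n-p+1\ge n/2$.

For $q=1$, the numerator of Eq. (4) is at least $n/2$ and the denominator is $k$.

For $q=2$, the numerator is at least $\min\{nd/2,\,n^2/8\}$ and the denominator is $\binom{k+1}2\le k^2$.

For the last claim, take $k=q=2$ and $p=n-\lceil\sqrt{2nd}\,\rceil$, which is positive for large $n$. Then $\binom{n-p+2}{2}\ge nd$, and Eq. (4) gives $pd/3$. ∎

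## Appendix B

### Proof of Lemma 1

Choose disjoint closed intervals $I_1,\dots,I_A\subset(0,1)$ of positive length. Choose continuous functions $\beta_a:[0,1]\to[0,1]$ that equal $1$ on $I_a$ and have disjoint supports inside $(0,1)$. Let $h_a:[0,1]\to[0,1]$ be the continuous function that equals $0$ to the left of $I_a$, equals $1$ to its right, and is affine on $I_a$.

Let $\pi_a$ act on each scalar coordinate by

$$
t\mapsto\frac{\lfloor Lt\rfloor+h_a(\{Lt\})}{L}.
$$

This map is continuous and moves $t$ by at most $1/L$.

Let $\ell_a(X)$ be the sum of $\beta_a(\{Lt\})$ over all $nd$ scalar coordinates $t$ of $X$. Each summand is continuous, because $\beta_a$ vanishes near $0$ and $1$. Thus $\ell_a\in\mathcal J_1$, and the disjoint supports give $\sum_a\ell_a\le nd$.

A coordinate of $\pi_a(X)$ is free only if the original coordinate has $\{Lt\}\in I_a$. So $\pi_a(X)$ has at most $\ell_a(X)$ free coordinates. ∎

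### Proof of Lemma 2

Since $\tau\in[1/4,1/2]$ and $\gamma\le1/4$, the clipped term in Eq. (6) equals $0$ when $\{Lt\}\le1/4$ and equals $1$ when $\{Lt\}\ge3/4$. Hence Eq. (6) is jointly continuous in $t$ and $\tau$. It fixes multiples of $1/L$ and keeps $t$ in its closed grid interval.

The threshold is symmetric, so $R$ commutes with permutations. It follows that $\sigma$ is continuous and symmetric. We may take

$$
H=2n\max|\kappa|+\max|F|+\sup|g|,
$$

which does not involve $\delta$.

If $u<u'$ in $U_r$ first differ in position $j$, then

$$
\eta[u']-\eta[u]\ \ge\ \delta^j-n\delta^{j+1}\ \ge\ \tfrac34\delta^j\ >\ \gamma .
$$

Fix a free coordinate $t$ of $\theta$, and put

$$
y(u)=\{Lt\}-\tfrac14-\eta[\theta]-\eta[u].
$$

Then $y$ decreases by more than $\gamma$ at each step of the lexicographic order. If $y(u)\le0$ for all $u$, this coordinate is always rounded down. Otherwise, let its pivot $z$ be the last vector with $y(z)>0$. For $u<z$ we have $y(u)>\gamma$, so the coordinate is rounded up. For $u>z$ it is rounded down.

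Let $Z$ collect these pivots, so that $|Z|\le m$. For $u\notin Z$, we have $R(\theta+u)=\theta^\circ+u$, where $\theta^\circ\in G^r$ depends on $u$ only through $\{z\in Z:z<u\}$. By Eq. (5),

$$
\sigma(\theta+u)=\big(\kappa[\theta^\circ]-\kappa[\theta],\ 0\big).
$$

So $\sigma(\theta+\cdot)$ is an $m$-step function. ∎

### Proof of Lemma 3

If the pivot set $Z$ is empty, then $s$ is constant. Take $Q=1$, $P_0=s$, and all other $P_e=0$. From now on, assume $Z\ne\emptyset$.

A *node* is a prefix of a pivot, of length between $0$ and $T-1$. The *exit node* of $u\in U_r$ is the longest node that is a prefix of $u$. It exists because the empty word is a node.

**First step: polynomials that locate the exit node.** For a node $w$ and a pivot $z$, let $i(w,z)$ be one plus the length of their longest common prefix. Define

$$
q_w(u)=\prod_{z\in Z:\ i(w,z)<T}\big(u_{i(w,z)}-z_{i(w,z)}\big)^2 .
$$

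This polynomial is nonnegative and has degree at most $2m$. We claim that if $w^*$ is the exit node of $u$, then

$$
q_{w^*}(u)>0,\qquad\text{and}\qquad q_w(u)=0\ \text{ unless $w^*$ is a prefix of $w$}. \tag{11}
$$

For the first assertion, take a pivot $z$ with $i=i(w^*,z)<T$. If $i\le|w^*|$, then $u_i=w^*_i\ne z_i$. If $i=|w^*|+1$, then $z$ extends $w^*$. In this case $u_i=z_i$ would make $(w^*,z_i)$ a longer node that is a prefix of $u$. So every factor of $q_{w^*}(u)$ is nonzero.

For the second assertion, suppose that $w^*$ is not a prefix of $w$, and take a pivot $z$ that extends $w^*$. Then $i=i(w,z)\le|w^*|<T$, and $u_i=w^*_i=z_i$. So the factor of $q_w(u)$ indexed by $z$ vanishes.

**Second step: interpolation at one node.** Fix a node $w$ and put $j=|w|+1$. Among vectors $u$ with exit node $w$, the value $s(u)$ depends only on $u_j$. Indeed, if $j=T$, then $w$ and $u_j$ determine $u$. If $j<T$, then $(w,u_j)$ is not a prefix of any pivot. In that case $u\notin Z$, and $(w,u_j)$ determines how $u$ compares with every pivot.

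Let $p_w$ be the $\mathbb R^2$-valued polynomial of degree at most $\mu$ that takes these values at $u_j=0,\dots,\mu$. At values of $u_j$ that do not occur, let it be $0$. Put

$$
y_w(u)=\delta^{-j}\Big(\eta[u]-\sum_{i<j}w_i\delta^i\Big).
$$

If $u$ has exit node $w$, then $y_w(u)-u_j=\sum_{i>j}u_i\delta^{i-j}\in[0,n\delta]$.

Let $\Lambda_0,\dots,\Lambda_\mu$ be the Lagrange basis for the points $0,\dots,\mu$, and set

$$
C=n\max_{0\le y\le\mu+1}\ \sum_{i=0}^{\mu}|\Lambda_i'(y)| .
$$

The mean value theorem, applied to each component, gives

$$
\|p_w(y_w(u))-s(u)\|\le CH\delta<\zeta\qquad\text{if $u$ has exit node $w$}. \tag{12}
$$

**Third step: combining the nodes.** For $\lambda>0$, let

$$
Q(u)=\sum_w\lambda^{|w|}q_w(u),\qquad P(u)=\sum_w\lambda^{|w|}q_w(u)\,p_w(y_w(u)).
$$

Each $y_w$ is affine in $\eta[u]$. Thus $P=\sum_{e=0}^\mu\eta[u]^eP_e$ with $\deg P_e\le2m$.

Fix $u$ with exit node $w^*$. By Eq. (11), $Q(u)>0$, and every other node that contributes is strictly longer than $w^*$. Hence $P(u)/Q(u)\to p_{w^*}(y_{w^*}(u))$ as $\lambda\to0$. Since $U_r$ is finite, Eq. (12) gives Eq. (8) for all sufficiently small $\lambda$. ∎

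### Proof of Lemma 4

Call a pair $(P,Q)$ *of order $l$* if $Q\in\mathcal J_l$ and $P=\sum_{e=0}^\mu\eta[X]^eP_e$ with all $P_e\in\mathcal J_l\times\mathcal J_l$. Such pairs form a vector space. Define

$$
\Delta_{P,Q}(X)=\zeta Q(X)-\|P(X)-\sigma(X)Q(X)\| .
$$

This function is continuous and symmetric in $X$. By the triangle inequality,

$$
\Delta_{P+fP',\,Q+fQ'}\ \ge\ \Delta_{P,Q}+f\,\Delta_{P',Q'}\qquad\text{for every function } f\ge0. \tag{13}
$$

We need a pair of order $3m$ with $\Delta_{P,Q}>0$ on $\Sigma$.

Let $\Sigma^{(r)}$ be the compact set of inputs in $\Sigma$ with at most $r$ off-grid elements. Every off-grid element has a free coordinate, so $\Sigma^{(m)}=\Sigma$.

**First step: a local pair.** Let $0\le r\le m$, and let $\theta\in(K\setminus G)^r$ have at most $m$ free coordinates. By Lemma 2, we can apply Lemma 3 to $s=\sigma(\theta+\cdot)$.

Choose continuous functions $\chi_j$ on $K$ with $\chi_j(c_i)=\mathbf 1[i=j]$. In the expressions from Lemma 3, substitute

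$$
u_j\ \mapsto\ \chi_j[X]-\chi_j[\theta],\qquad \eta[u]\ \mapsto\ \eta[X]-\eta[\theta].
$$

Both substitutions are exact at $X=\theta+u$. After expanding the powers, Proposition 1 gives a pair $(P_\theta,Q_\theta)$ of order $2m$ with $\Delta_{P_\theta,Q_\theta}(\theta+u)>0$ for all $u\in U_r$. Since $U_r$ is finite, $\theta$ has an open neighborhood $N_\theta\subseteq(K\setminus G)^r$ such that

$$
\Delta_{P_\theta,Q_\theta}(\theta'+u)>0\qquad\text{for all }\theta'\in N_\theta,\ u\in U_r .
$$

Choose a continuous $\omega_\theta:K^r\to[0,1]$ that is positive at $\theta$ and vanishes outside $N_\theta$. Put

$$
\Omega_\theta(X)=\sum_{i_1,\dots,i_r\text{ distinct}}\omega_\theta(x_{i_1},\dots,x_{i_r}),
$$

with $\Omega_\theta=1$ if $r=0$. By Proposition 1, $\Omega_\theta\in\mathcal J_r$.

Suppose that $X\in\Sigma^{(r)}$ and $\Omega_\theta(X)>0$. Then $r$ elements of $X$ form a tuple $\theta'\in N_\theta$. They are all off the grid, so the remaining elements are on it. Hence $X$ is a permutation of $\theta'+u$ for some $u\in U_r$. We have shown that

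$$
X\in\Sigma^{(r)},\quad\Omega_\theta(X)>0\qquad\Longrightarrow\qquad\Delta_{P_\theta,Q_\theta}(X)>0. \tag{14}
$$

**Second step: induction on $r$.** We construct a pair of order $3m$ with $\Delta_{P,Q}>0$ on $\Sigma^{(r)}$, for $r=-1,0,\dots,m$. The set $\Sigma^{(-1)}$ is empty, so we start with $(0,0)$.

Given a pair $(P,Q)$ for $r-1$, let

$$
D=\{X\in\Sigma^{(r)}:\Delta_{P,Q}(X)\le0\}.
$$

If $D$ is empty, keep the pair. Otherwise $D$ is compact, and each of its inputs has exactly $r$ off-grid elements. If $\theta$ lists these elements for some $X\in D$, then $\Omega_\theta(X)>0$. So finitely many of the open sets $\{\Omega_\theta>0\}$ cover $D$. Sum over them to define

$$
(P',Q')=\sum_\theta\Omega_\theta\cdot(P_\theta,Q_\theta).
$$

This pair has order $r+2m\le3m$. By Eqs. (13) and (14), $\Delta_{P',Q'}$ is nonnegative on $\Sigma^{(r)}$ and positive on $D$.

Now consider $(P+\Gamma P',\,Q+\Gamma Q')$ for a constant $\Gamma>0$. By Eq. (13), its $\Delta$ is positive on $\Sigma^{(r)}\setminus D$. On the compact set $D$, the function $\Delta_{P,Q}$ is bounded below and $\Delta_{P',Q'}$ has a positive minimum. So the new $\Delta$ is also positive on $D$ when $\Gamma$ is large. This completes the induction. ∎

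### Proof of Theorem 2

Fix an accuracy $\varepsilon>0$.

**First step: the parameters.** Put $m=\lfloor k/6\rfloor$ and $b=k-3m+1$. Then $m+1>k/6$ and $b>k/2$.

Choose $L$ so that $|F(X)-F(Y)|\le\varepsilon/2$ whenever $\|X-Y\|\le2/L$. If $\mu<n$, also require that any $\mu+1$ elements of any input in $\mathcal C$ have diameter greater than $2/L$. This is possible because the least such diameter is a positive continuous function on the compact set $\mathcal C$. Elements with the same image under $\pi_a$ are within $2/L$ of each other. Hence every input in $\pi_a(\mathcal C)$ has multiplicity at most $\mu$.

With $L$ fixed, choose $\kappa$ and $g$, which fixes $H$. Then choose $\zeta>0$ with $(\operatorname{Lip}(g)+1)\zeta\le\varepsilon/2$. Finally, choose $0<\delta\le1/(4n)$ with $CH\delta<\zeta$. This is possible because $C$ and $H$ do not depend on $\delta$.

**Second step: the encoder.** For each $a=1,\dots,A$, apply Lemma 4 to the compact set $\pi_a(\mathcal C)\cap\Sigma_m$. We obtain $Q_a$ and $P_{a,0},\dots,P_{a,\mu}$. By Eq. (9) and compactness, $Q_a\ge\nu_a$ on this set for some constant $\nu_a>0$.

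Put $P_{a,e}=0$ for $e>\mu$, and define

$$
W_{a,i}(Y)=\sum_{e=0}^{b-1}\eta[Y]^e\,P_{a,ib+e}(Y),\qquad 0\le i\le\lfloor\mu/b\rfloor .
$$

Both components of $W_{a,i}$ have order at most $b-1+3m=k$. Moreover,

$$
\sum_i\eta[Y]^{ib}\,W_{a,i}(Y)=\sum_{e=0}^\mu\eta[Y]^eP_{a,e}(Y). \tag{15}
$$

Write $Y_a=\pi_a(X)$. The latent vector lists, for every $a$,

$$
\ell_a(X),\quad\kappa[Y_a],\quad\eta[Y_a],\quad Q_a(Y_a),\quad W_{a,i}(Y_a)\ \ (0\le i\le\lfloor\mu/b\rfloor).
$$

By Proposition 1, all its coordinates are in $\mathcal J_k$. Their number is $A\,(6+2\lfloor\mu/b\rfloor)$, which is at most the quantity in Eq. (10).

**Third step: the decoder.** For each $a$, the decoder computes

$$
\hat\sigma_a=\frac{\sum_i\eta[Y_a]^{ib}\,W_{a,i}(Y_a)}{\max\{Q_a(Y_a),\nu_a\}},\qquad \hat F_a=g\big(\kappa[Y_a]+\hat\sigma_{a,1}\big)+\hat\sigma_{a,2},
$$

together with the weight $\alpha_a=\max\{0,\,m+1-\ell_a(X)\}$. With $\alpha_*=m+1-nd/A>0$, it outputs

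$$
\frac{\sum_a\alpha_a\hat F_a}{\max\{\sum_a\alpha_a,\ \alpha_*\}} .
$$

All denominators are bounded away from zero, so these formulas define a continuous function on the whole latent space.

**Fourth step: the error.** Let $X\in\mathcal C$. By Lemma 1, some $\ell_a(X)$ is at most $nd/A$, so $\sum_a\alpha_a\ge\alpha_*$. The output is therefore a convex combination of the values $\hat F_a$ with $\alpha_a>0$.

For each such $a$, Lemma 1 gives $Y_a\in\pi_a(\mathcal C)\cap\Sigma_m$. Eqs. (9) and (15) then give $\|\hat\sigma_a-\sigma(Y_a)\|<\zeta$. By Eq. (7),

$$
|\hat F_a-F(R(Y_a))|\le(\operatorname{Lip}(g)+1)\,\zeta\le\varepsilon/2 .
$$

Also $\|R(Y_a)-X\|\le2/L$, so $|F(R(Y_a))-F(X)|\le\varepsilon/2$. Hence the output is within $\varepsilon$ of $F(X)$.

Finally, the first factor in Eq. (10) is at most $7nd/k$. The second is at most $10$ when $\mu\le k$, and at most $10n/k$ when $\mu=n$. This gives the two stated special cases. ∎
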